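# Private Second-Order Stationary Points Beyond the Two-Thirds Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a differentially private algorithm can find a second-order stationary point (SOSP) of a non-convex population risk from $n$ samples in dimension $d$. Write $\tau=\sqrt d/(n\epsilon)$. Tao et al. (2025) obtained error $\tilde O(n^{-1/3}+\tau^{2/5})$, and Liu & Talwar (2025) improved it to $\tilde O(n^{-1/3}+\tau^{1/2})$. Under the assumptions of Tao et al., we obtain
$$\tilde O\Big(n^{-1/2}+\min\{1,R\zeta\}^{1/3}\,\tau^{2/3}\Big),\qquad \zeta=\sqrt{\frac dn}+\frac d{n\epsilon},$$
where $R\ge1$ bounds the distance to a minimizer and need not be known. For constant $\epsilon$ and $R$, this is the optimal non-private rate $n^{-1/2}$ in every dimension $d\le n^{2/3}$. The factor $\min\{1,R\zeta\}^{1/3}$ comes from an exponential-time warm start. The rest of the method runs in polynomial time and extends to heterogeneous clients with an untrusted server. It reuses samples, and removes the resulting bias in both gradients and curvature by random audits.

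## 1 INTRODUCTION

A small gradient does not distinguish a local minimum from a saddle point. Non-convex learning therefore aims for a second-order stationary point (SOSP), where the Hessian is also nearly positive semi-definite. We ask how well this can be done for the population risk under differential privacy (DP).

For the *empirical* risk, error $\tilde O(\tau^{2/3})$ is known in polynomial time (Arora et al., 2023; Ganesh et al., 2023). A warm start improves it to $\tilde O(d^{2/3}/(n\epsilon))$ when $d<n\epsilon$ and $R=O(1)$ (Lowy et al., 2024). The population bounds are much weaker, and they also lose in the term that does not involve privacy. The table omits logarithms and takes $\zeta\le1$.

| Work | Population SOSP error | Time |
|---|---|---|
| Tao et al. (2025) | $n^{-1/3}+\tau^{2/5}$ | polynomial |
| Liu & Talwar (2025) | $n^{-1/3}+\tau^{1/2}$ | polynomial |
| Lowy et al. (2024), $R=O(1)$ | $(\zeta/n)^{1/3}+(\zeta\tau)^{3/7}$ | exponential |
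| **Theorem 3**, one client | $n^{-1/2}+\tau^{2/3}$ | polynomial |
| **Theorem 2**, $R=O(1)$ | $n^{-1/2}+\zeta^{1/3}\tau^{2/3}$ | exponential |

**Our Contributions.**

**1. A Framework for Reusing Samples:** We convert a private solver for empirical problems into a solver for long adaptive sequences of population problems. The conversion uses reference weights, as Gribelyuk et al. (2026) do for statistical queries. It covers optimization tasks, in particular the search for negative curvature.

**2. Population Rates Beyond $\tau^{2/3}$:** Combining the framework with the warm start of Lowy et al. (2024) gives our main result, Theorem 2. For constant $\epsilon$ and $R$, and $d\le n$, the error is $\tilde O(n^{-1/2}+\sqrt d\,n^{-5/6})$. A pure-DP version follows.

**3. Heterogeneous Distributed Learning:** With $m$ clients holding $n$ records each, we improve the bound of Tao et al. from $\tilde O\big((mn)^{-1/3}+(\frac{\sqrt d}{\sqrt m n\epsilon})^{2/5}\big)$ to $\tilde O\big((mn)^{-1/2}+(\frac{\sqrt d}{\sqrt m n\epsilon})^{2/3}\big)$.

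Our algorithms make many passes over the data and use Hessian-vector products. We do not prove that the privacy term is optimal. Related work and all proofs appear in the Appendix.

## 2 PRELIMINARIES

**Notations** The symbol $\|\cdot\|$ is the Euclidean or operator norm. For a measure $Q$, we write $Qg=\int g\,dQ$, and $wQ$ for the measure with density $w$ relative to $Q$. The map $\mathrm{clip}_I$ projects onto the interval $I$. Given a failure probability $\omega\in(0,1)$, put
$$J=\lceil C_0\ln(2mnd/\omega)\rceil$$
for a sufficiently large absolute constant $C_0$. From here on, $\tilde O$ hides only powers of $J$ and the constants $G,M,\rho,U$ below.

**Stochastic Optimization** Client $c\in[m]$ holds $n$ records from a distribution $\mathcal D_c$, and all records are independent. The distributions may differ arbitrarily. The single-machine problem is the case $m=1$. Let $P=\frac1m\sum_c\mathcal D_c$ and $F(x)=Pf(x;\cdot)$.

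**Assumption 1.** Every loss $f(\cdot;z)$ is $G$-Lipschitz on $\mathbb R^d$, with $M$-Lipschitz gradient and $\rho$-Lipschitz Hessian.

**Assumption 2.** $F$ attains its minimum $F^*$ at some $x^*$, and $\sup_xF(x)-F^*\le U$.

We write $R=\max\{1,\|x^*\|\}$.

**Definition 1.** A point $x$ is an $\alpha$-SOSP if $\|\nabla F(x)\|\le\alpha$ and $\nabla^2F(x)\succeq-\sqrt{\rho\alpha}\,\mathbf I_d$.

We divide $f$ by $\Lambda=\max\{G,M,\rho,U\}$, so that all four constants may be taken to be $1$. For the rescaled risk, define
$$\nu(x)=\max\{0,-\lambda_{\min}(\nabla^2F(x))\},\qquad \chi(x)=\max\{\|\nabla F(x)\|,\ \nu(x)^2\}\le1 .$$
Any $x$ is a $(\Lambda^2\chi(x)/\rho)$-SOSP of the original risk, so it suffices to bound $\chi$.

**Differential Privacy**

**Definition 2.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for all events $E$ and all $D,D'$ differing in one record. A protocol satisfies inter-client record-level DP (ICRL-DP) if each client's full sequence of messages has this property with respect to that client's records.

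We take $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and set
$$\tau=\frac{\sqrt{d\ln(e/\delta)}}{\sqrt m\,n\epsilon},\qquad \kappa_*=\frac{\epsilon^2}{17\max\{J,\ln(e/\delta)\}} .$$

**Folds and Noisy Averages** Suppose $n\ge J^5$. A *fold* consists of $b=\lfloor n/J^5\rfloor$ records from every client, so there are $J^5$ disjoint folds of size $N=mb$. Let $P_S$ be the empirical measure of a fold $S$. Since $N\ge mn/(2J^5)$,
$$\frac{md}{N^2\kappa_*}\le68J^{11}\tau^2. \tag{1}$$

For a vector-valued $q$ with $\|q(z)\|\le2$, the call $\mathsf{Avg}(S,q,\sigma)$ works as follows. Each client sends the mean of $q$ over its part of $S$, plus $\mathcal N(0,m\sigma^2\mathbf I)$ noise. The server publishes the average of these messages, which is $P_Sq+\mathcal N(0,\sigma^2\mathbf I)$.

The *cost* of the call is $8/(N\sigma)^2$. A fold is *within budget* if its total cost is at most $\kappa_*/m$. Its records are then protected by $(\epsilon,\delta)$-ICRL-DP (Fact 1). The *transcript* consists of the published averages and the server's coins.

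## 3 BOTTLENECKS IN THE STATE OF THE ART

**Samples Are Used Only Once** Descent from a point with suboptimality $\Delta$ may travel a distance $T\approx\Delta/\alpha$. With variance reduction, it needs roughly one full gradient estimate per unit of distance. Fresh batches therefore consume about $T(\alpha^{-2}+\sqrt d/(\alpha\epsilon))$ records. For $\Delta=1$, this corresponds to the bound of Liu & Talwar.

Reusing records lowers the privacy requirement to about $\sqrt{Td}/(\alpha\epsilon)$. However, the classical transfer theorems (Dwork et al., 2015; Bassily et al., 2016) bound the resulting bias only by $O(\epsilon)$. This gives nothing for constant $\epsilon$.

**Accurate Means Do Not Certify Curvature** One could try to estimate each Hessian-vector product to Euclidean error $\gamma$ and run the power method. But a random unit vector has overlap about $d^{-1/2}$ with the escape direction. A bias of norm $\gamma$ can erase that signal completely. We therefore correct the outcome of the entire eigenvector search.

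## 4 DESCENT WITH AUDITED SAMPLE REUSE

### 4.1 OUR APPROACH: A CASCADE OF RANDOM AUDITS

**Definition 3** (Task). A task consists of a compact set $\mathcal V$, a function $c:\mathcal V\to\mathbb R$, and functions $\phi_v:\mathcal Z\to[-1,1]$ for $v\in\mathcal V$. For a finite measure $Q$, let
$$\mathrm{gap}_Q(v)=\sup_{u\in\mathcal V}\{c(v)+Q\phi_v-c(u)-Q\phi_u\}.$$
The task is *$\beta$-regular* if $\mathrm{gap}_P\le2$ and, for all $u,v$,
$$\|\phi_u-\phi_v\|_\infty^2\le\beta+4\,\mathrm{gap}_P(u)+4\,\mathrm{gap}_P(v).$$

**Definition 4** (Solver). A $(\mu,\kappa)$-solver receives a task, a fold $S$ and a weight function $w:\mathcal Z\to[0,2]$. It makes calls to $\mathsf{Avg}$ on $S$, with noise levels fixed in advance and total cost $\kappa$. Its output $v$ satisfies:

- (i) $\mathbb E\,\mathrm{gap}_{wP_S}(v)\le\mu$ for every fixed input;
- (ii) $\mathbb E\,\mathrm{gap}_P(v)\le\mu$ if $w\equiv1$ and $S$ is drawn independently of the task.

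In Algorithm 1, fold $S_0$ answers every task. Each fold is audited by the next on a random half of its tasks, and its weights are then moved in favor of the auditor's answer. The last fold is so rarely consulted that it is essentially fresh.

---
**Algorithm 1:** Audit Cascade

**Input:** a solver, folds $S_0,\dots,S_J$ used nowhere else, step size $\eta$.

Set $w_j\equiv1$ for all $j$. On receiving a task:

1. Draw a level $\ell\in\{0,\dots,J\}$ with $\Pr[\ell\ge j]=2^{-j}$.
2. For $j\le\ell$, run the solver on $(S_j,w_j)$ to get $v_j$.
3. For $j<\ell$, set $w_j\leftarrow\mathrm{clip}_{[0,2]}\big(w_j-\eta(\phi_{v_{j+1}}-\phi_{v_j})\big)$.
4. Return $v_0$.

---

The weight functions are determined by the transcript. Each client needs to store their values only on its own records.

**Lemma 1** (Audited Reuse). Suppose Algorithm 1 uses a $(\mu,\kappa)$-solver on a fixed number $k$ of $\beta$-regular tasks, each chosen from the preceding transcript. If $k\kappa\le\kappa_*/m$ and $\eta\le1/(12J)$, then every fold is within budget, and the answers $v_{0,t}$ satisfy
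$$\frac1k\sum_{t=1}^k\mathbb E\,\mathrm{gap}_P(v_{0,t})=O\Big(J\Big(\mu+\frac\kappa\eta+\eta\beta+k2^{-J}\Big)\Big).$$

The error depends on the cost $\kappa$ of a single task. The total cost $k\kappa$ only has to fit the privacy budget. We apply the lemma first to means and then to eigenvectors.

**Lemma 2** (Mean Oracle). Fix $k\le2mn$ and $d'\le d$. Using $J+1$ folds within budget, one can answer $k$ adaptively chosen queries $g_t:\mathcal Z\to\mathbb R^{d'}$ with $\|g_t(z)\|\le1$, so that
$$\frac1k\sum_t\mathbb E\|\hat g_t-Pg_t\|^2=\tilde O\Big(\frac1{mn}+k\tau^2\Big).$$

**Lemma 3** (Noisy Power Method). Let $\gamma\in[(mn)^{-1/4},1]$. Fix $x$, $S$ and $w:\mathcal Z\to[0,2]$, and put $H=P_S[w\nabla^2f(x;\cdot)]$. At cost $\kappa_\gamma\le128J^3d/(N^2\gamma^3)$, one can compute a unit vector $v$ and a number $r$ such that, with probability at least $1-e^{-J/10}$,
$$v^\top Hv\le\lambda_{\min}(H)+8\gamma,\qquad|r-\lambda_{\min}(H)|\le7\gamma .$$

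**Lemma 4** (Curvature Oracle). Let $\gamma$ be as in Lemma 3, and fix $k\le2mn$ with $k\kappa_\gamma\le\kappa_*/m$. Using $J+1$ folds within budget, one can return unit vectors $v_t$ at $k$ adaptively chosen points $y_t$, so that
$$\frac1k\sum_t\mathbb E\big[v_t^\top\nabla^2F(y_t)v_t-\lambda_{\min}(\nabla^2F(y_t))\big]=\tilde O\Big(\gamma+\frac d{(mn)^2\gamma^4}\Big).$$

### 4.2 ERROR RATE ANALYSIS FOR THE DESCENT

Given $\Delta\in(0,1]$, define
$$\bar\alpha(\Delta)=\frac1{\sqrt{mn}}+\tau+\Delta^{1/3}\tau^{2/3}+\Big(\frac{\sqrt d}{mn}\Big)^{4/5}.$$
Let $\alpha$ be the smallest integer power of $4$ that is at least $J^{10}\bar\alpha(\Delta)$. Set
$$\gamma=\sqrt\alpha,\qquad T=\lceil\Delta/\alpha\rceil,\qquad K=T/\alpha .$$
When $\alpha<1$, both $1/\alpha$ and $1/\gamma$ are powers of two, $K\le2mn$, and
$$\frac{T\tau^2}{\alpha^2}\le\frac{\Delta\tau^2}{\alpha^3}+\frac{\tau^2}{\alpha^2}\le2J^{-20}. \tag{2}$$

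Algorithm 2 uses one curvature oracle and the mean oracles $\mathcal M_{\rm top}$, $\mathcal M_{\rm curv}$, and $\mathcal M_i$ for $1\le2^i<1/\alpha$. Each oracle has its own folds.

---
**Algorithm 2:** Audited Descent

**Input:** starting point $y_0$, gap parameter $\Delta$.

If $\alpha\ge1$, return $y_0$. Otherwise, for $t=0,\dots,K-1$:

1. Set $x_t=y_t$. If $1/\gamma$ divides $t$:
   - get $v_t$ from the curvature oracle at $y_t$;
   - get $\hat\lambda_t=\mathcal M_{\rm curv}(v_t^\top\nabla^2f(y_t;\cdot)v_t)$;
   - if $\hat\lambda_t<0$, reset $x_t=y_t\pm\gamma v_t$ with a uniformly random sign.
2. If $1/\alpha$ divides $t$, set $\hat g_t=\mathcal M_{\rm top}(\nabla f(x_t;\cdot))$. Otherwise, let $2^i$ be the largest power of two dividing $t$, and set
$$\hat g_t=\hat g_{t-2^i}+2^{i+1}\alpha\,\mathcal M_i\Big(\frac{\nabla f(x_t;\cdot)-\nabla f(x_{t-2^i};\cdot)}{2^{i+1}\alpha}\Big).$$
3. Set $y_{t+1}=x_t-\alpha\hat g_t/\|\hat g_t\|$, with $0/0=0$.

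**Output:** a uniformly random one of $x_0,\dots,x_{K-1}$.

---

**Lemma 5** (Gradient Estimation Error). All mean queries in Algorithm 2 have norm at most $1$, and $\frac1K\sum_t\mathbb E\|\hat g_t-\nabla F(x_t)\|=\tilde O(\alpha)$.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 2 runs in polynomial time and uses at most $J^2$ folds, all within budget. If $y_0$ is fixed and $F(y_0)-F^*\le\Delta$, then with probability at least $1/2$ its output satisfies $\chi(x)=\tilde O(\bar\alpha(\Delta))$.

To raise the success probability, we repeat the run and select among the outputs.

**Lemma 6** (Selection). Given at most $J^2$ candidates, one can use two fresh folds per candidate, within budget, to select a candidate $\hat x$ such that, with probability at least $1-\omega/2$,
$$\chi(\hat x)\le2\min_{\text{candidates }x}\chi(x)+\tilde O\big((mn)^{-1/2}+\tau\big).$$

## 5 IMPROVED ERROR RATE FOR PRIVATE SOSP

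In this section $m=1$ and $\zeta=\sqrt{d/n}+d/(n\epsilon)$. Following Lowy et al. (2024), we reduce $\Delta$ with the exponential mechanism.

**Lemma 7** (Warm Start). For $1\le r\le2\sqrt n$, there is an $\epsilon$-DP algorithm on one fold that returns a point $y^{(r)}$ of norm at most $r$. If $r\ge R$, then $F(y^{(r)})-F^*\le J^7r\zeta$ with probability at least $1-2e^{-J}$.

---
**Algorithm 3:** Warm-Started Audited Descent

1. Form the pair $(0,1)$. For each power of two $r\in[1,2\sqrt n]$, also form the pair $(y^{(r)},\min\{1,J^7r\zeta\})$.
2. Run Algorithm 2 from each pair $(y_0,\Delta)$, independently $J$ times.
3. Select among the outputs by Lemma 6.

All calls use disjoint folds.

---

**Theorem 2.** Under Assumptions 1 and 2, there is an $(\epsilon,\delta)$-DP algorithm that, without knowing $R$, returns an $\alpha$-SOSP with probability at least $1-\omega$, where
$$\alpha=\tilde O\Big(\frac1{\sqrt n}+\tau+\min\{1,R\zeta\}^{1/3}\,\tau^{2/3}\Big).$$

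**Remark 1.** Ignore factors of $\log(1/\delta)$. The term $\tau$ is then absorbed by the last term whenever the bound is non-trivial. For $R=O(1)$, Theorem 2 gives
$$\alpha=\tilde O\Big(\frac1{\sqrt n}+\frac{\sqrt d}{n^{5/6}\epsilon^{2/3}}+\frac{d^{2/3}}{n\epsilon}\Big).$$
For constant $\epsilon$, this is $\tilde O(n^{-1/2})$ up to $d=n^{2/3}$, whereas $n^{-1/2}+\tau^{2/3}$ has that order only up to $d=\sqrt n$. The rate $n^{-1/2}$ cannot be improved, even without privacy (Foster et al., 2019; Arora et al., 2023). For $\epsilon\le\sqrt{d/n}$, the privacy term equals the *empirical* rate of Lowy et al.

**Corollary 1** (Pure DP). Under the same assumptions, there is an $(\epsilon,0)$-DP algorithm that returns an $\alpha$-SOSP with probability at least $1-2\omega$, where
$$\alpha=\tilde O\Big(\frac1{\sqrt n}+\min\{1,R\zeta\}^{1/3}\Big(\frac d{n\epsilon}\Big)^{2/3}\Big).$$

## 6 EXTENSION TO DISTRIBUTED LEARNING

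Apart from the warm start, every access to the data goes through $\mathsf{Avg}$. No client sends a Hessian matrix, and none relies on the server for privacy. Dropping the warm start therefore gives a distributed protocol.

**Theorem 3.** Under Assumptions 1 and 2, for any $m\ge1$ and $n\ge J^5$, there is a polynomial-time $(\epsilon,\delta)$-ICRL-DP protocol that returns an $\alpha$-SOSP with probability at least $1-\omega$, where
$$\alpha=\tilde O\bigg(\frac1{\sqrt{mn}}+\Big(\frac{\sqrt{d\ln(e/\delta)}}{\sqrt m\,n\epsilon}\Big)^{2/3}\bigg).$$

**Remark 2.** The bound involves neither $R$ nor any measure of heterogeneity. Tao et al. observe that private selection is expensive when clients must send noisy Hessians at all iterates. Lemma 6 avoids that expense by testing only polylogarithmically many points, using Hessian-vector products.

## REFERENCES

- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
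- R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.
- M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
- D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.
- A. Ganesh, D. Liu, S. Oh, A. Thakurta. Private (stochastic) non-convex optimization revisited: second-order stationary points and excess risks. arXiv:2302.09699, 2023.
- E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
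- M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. NeurIPS, 2014.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
- C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, M. Shenfeld. A new analysis of differential privacy's generalization guarantees. ITCS, 2020.
- D. Liu, K. Talwar. Adaptive batch size for privately finding second-order stationary points. ICLR, 2025.
- A. Lowy, J. Ullman, S. Wright. How to make the gradients small privately. ICML, 2024.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
- T. Murata, T. Suzuki. DIFF2: differential private optimization via gradient differences for nonconvex distributed learning. ICML, 2023.
- Y. Tao, Z. Zhang, D. Yu, X. Cheng, F. Dressler, D. Wang. Second-order convergence in private stochastic non-convex optimization. arXiv:2505.15647, 2025. Rates are quoted from the version titled *Private Stochastic Optimization for Achieving Second-Order Stationary Points*.
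- H. Tran, A. Cutkosky. Momentum aggregation for private non-convex ERM. NeurIPS, 2022.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- D. Xu, Y. Tao, M. Ding, C. Fan, D. Wang. Finding differentially private second order stationary points in stochastic minimax optimization. arXiv:2602.01339, 2026.

## A RELATED WORK

**Private Stationary Points** The empirical first-order rate $\tau^{2/3}$ is due to Arora et al. (2023) and Tran & Cutkosky (2022). The lower bound of Arora et al. has privacy term $\tau$, so a gap to Theorem 2 remains. Murata & Suzuki (2023) study the distributed first-order problem.

Ganesh et al. (2023) stated the population SOSP exponent $3/7$, on which the population bound of Lowy et al. (2024) builds. Tao et al. (2025) found a gap in that analysis, and Liu & Talwar (2025) repaired and improved it. Xu et al. (2026) obtain the Liu–Talwar rate for minimax problems. Liu & Talwar also note that a warm start helps their method. The count in Section 3 suggests the resulting error $(\zeta/n)^{1/3}+(\zeta\tau)^{1/2}$, and Theorem 2 improves both of these terms.

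**Adaptive Data Analysis** Jung et al. (2020) analyze adaptive answers through the posterior of the sample given the transcript. Gribelyuk et al. (2026) answer $k$ adaptive statistical queries with $\tilde O(\sqrt k/\alpha+\alpha^{-2})$ samples, by using privacy to show that accurate reference weights exist. Lemma 1 rests on these two ideas, and we claim no novelty for the single-machine scalar rate in Lemma 2. Learning weights online goes back to Hardt & Rothblum (2010). We give a separate proof because we need optimization tasks, non-identical records and an untrusted server.

**Optimization Components** Normalized steps with gradient differences, and randomly signed negative-curvature steps, appear in Fang et al. (2018). Dyadic trees are used for private stationarity by Arora et al. and by Liu & Talwar. Lemma 3 is a gap-free form of the noisy power method of Hardt & Price (2014).

## B USEFUL FACTS

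A mechanism is $\kappa$-zCDP if its output laws $p,p'$ on adjacent inputs satisfy $\int(dp/dp')^\lambda dp'\le e^{\lambda(\lambda-1)\kappa}$ for all $\lambda>1$.

**Fact 1** (Bun & Steinke, 2016). Adding $\mathcal N(0,\sigma^2\mathbf I)$ to a query of Euclidean sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP. These parameters add under adaptive composition, and $\kappa$-zCDP implies $(\kappa+2\sqrt{\kappa\ln(1/\delta)},\delta)$-DP.

In $\mathsf{Avg}$, the published average has sensitivity $4/N$ and a client's message has sensitivity $4/b$. Suppose a fold has total cost $\kappa$. With respect to its records, the transcript is then $\kappa$-zCDP and the collection of all messages is $m\kappa$-zCDP. Operations on other folds are post-processing. Finally, $\kappa_*$-zCDP implies $(\epsilon,\delta)$-DP.

**Fact 2** (Matrix Hoeffding; Tropp, 2012). For independent symmetric $d\times d$ matrices with $\|X_i\|\le1$,
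$$\Pr\Big[\Big\|\frac1N\sum_{i=1}^N(X_i-\mathbb EX_i)\Big\|>t\Big]\le2d\,e^{-Nt^2/32}.$$
Hence the deviation is $O(\sqrt{J/N})$, both in expectation and with probability $1-e^{-J}$. By dilation, the same conclusion holds for vectors of norm at most $1$.

**Fact 3** (McSherry & Talwar, 2007). Let $u$ be a score of sensitivity $s$ on a finite set $\mathcal X$. Sampling $y$ with probability proportional to $e^{-\epsilon u(y)/(2s)}$ is $\epsilon$-DP. With probability at least $1-e^{-J}$, it gives $u(y)\le\min u+2s(\ln|\mathcal X|+J)/\epsilon$.

**Fact 4.** If $u$ is uniform on the unit sphere of $\mathbb R^d$, then $\Pr[|u_1|>\theta]\le2e^{-d\theta^2/2}$ and $\Pr[|u_1|\ge1/(2\sqrt d)]\ge3/16$. The first is the standard spherical cap bound. The second is the Paley–Zygmund inequality with $\mathbb Eu_1^2=1/d$ and $\mathbb Eu_1^4\le3/d^2$.

## C PROOFS FOR SECTION 4

### C.1 PROOF OF LEMMA 1

For a fold $S=(z_1,\dots,z_N)$, regard $P$ as the law of $(i,z_i)$ with $i$ uniform in $[N]$. This agrees with the original $P$ on functions of $z$ alone.

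**Lemma 8** (Reference Density). Suppose the transcript $\Pi$ is $\kappa'$-zCDP in the records of $S$, where $\kappa'\le\bar\kappa:=1/(17J)$. Then there is a function $L(i,z)\ge0$, determined by $\Pi$, such that
$$\mathbb E[P_Sg\mid\Pi]=P[Lg] \tag{3}$$
for every bounded $g$ determined by $\Pi$. Moreover,
$$\mathbb E\,P(L-1)^2\le4\kappa',\qquad\mathbb E\,P(\tfrac12-L)_+\le e^{-J}.$$

*Proof.* Let $p$ be the law of $\Pi$, and let $p_{i,z}$ be its law given $z_i=z$. Average over the other records and an independent copy of $z_i$. This writes $p_{i,z}$ and $p$ as mixtures, with the same mixing measure, of output laws on adjacent inputs. The map $(p',p'')\mapsto\int(dp'/dp'')^\lambda dp''$ is jointly convex. So the zCDP inequality holds between $p_{i,z}$ and $p$ in both directions.

Set $L(i,z)=(dp_{i,z}/dp)(\Pi)$. Bayes' rule gives (3). For fixed $(i,z)$, we have $\mathbb EL=1$ and $\mathbb EL^2\le e^{2\kappa'}\le1+4\kappa'$, which proves the first bound.

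For $\lambda\ge1$, we also have $\mathbb EL^{-\lambda}\le e^{\lambda(\lambda+1)\bar\kappa}\le e^{2\lambda^2\bar\kappa}$. Taking $\lambda=\ln2/(4\bar\kappa)$ in Markov's inequality gives
$$\Pr[L<\tfrac12]\le e^{-(\ln2)^2/(8\bar\kappa)}\le e^{-J}.$$
Integrating over $(i,z)$ proves the second bound. $\square$

*Proof of Lemma 1.* Each fold has cost at most $k\kappa$, so it is within budget. Let $\ell_t$ be the level of task $t$. When $\ell_t\ge j$, write $s_{j,t}=\mathrm{gap}_P(v_{j,t})$. Define
$$\bar s_j=\frac{2^j}k\sum_t\mathbb E\big[s_{j,t}\mathbf 1\{\ell_t\ge j\}\big].$$
Our goal is to bound $\bar s_0$.

*The last fold.* We always have $w_J\equiv1$. Conditionally on no earlier task having reached level $J$, task $t$ is independent of $S_J$. The complementary event has probability at most $k2^{-J}$ and is independent of $\ell_t$. Property (ii) and $\mathrm{gap}_P\le2$ give
$$\bar s_J\le\mu+2k2^{-J}. \tag{4}$$

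*A potential for fold $j<J$.* Let $\Pi$ be the final transcript, including all levels. The levels are independent of the data. Given the levels, $\Pi$ is $k_j\kappa$-zCDP in $S_j$, where $k_j=|\{t:\ell_t\ge j\}|$. Apply Lemma 8 conditionally on the levels, and put
$$\bar L=\max\{L,\tfrac12\},\qquad\Phi(w)=P\big[\bar L\,(w-1/\bar L)^2\big].$$
By (3), $PL=1$, so $P\bar L\le3/2$. Also,
$$\mathbb E\,\Phi(1)\le2\,\mathbb E\,P(L-1)^2\le8\kappa\,\mathbb Ek_j=8\kappa k2^{-j}. \tag{5}$$

*One audit.* Fix $t$ with $\ell_t>j$. Let $w,w'$ be the weights of fold $j$ before and after the update, and let $h=\phi_{v_{j+1,t}}-\phi_{v_{j,t}}$. Since $1/\bar L\in[0,2]$, clipping can only move a weight closer to $1/\bar L$. Therefore
$$\Phi(w')\le\Phi(w)-2\eta P[(\bar Lw-1)h]+\tfrac32\eta^2\|h\|_\infty^2. \tag{6}$$

Let $Q=wLP$ and $c'=c(v_{j+1,t})-c(v_{j,t})$. The definition of the gap gives
$$c'+Qh\ge-\mathrm{gap}_Q(v_{j,t}),\qquad c'+Ph=s_{j+1,t}-s_{j,t}.$$
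Subtracting, and using $|wh|\le4$, we get
$$P[(\bar Lw-1)h]\ge s_{j,t}-s_{j+1,t}-\mathrm{gap}_Q(v_{j,t})-4P(\bar L-L).$$
Insert this into (6) and use $\beta$-regularity:
$$(1-3\eta)s_{j,t}\le(1+3\eta)s_{j+1,t}+\mathrm{gap}_Q(v_{j,t})+4P(\bar L-L)+\eta\beta+\frac{\Phi(w)-\Phi(w')}{2\eta}. \tag{7}$$

*Summing the audits.* Sum (7) over $\{t:\ell_t>j\}$, take expectations, and divide by $k2^{-j-1}$. The terms are handled as follows.

- Given $\ell_t\ge j$, the event $\ell_t>j$ has probability $1/2$ and is independent of $s_{j,t}$. So the terms $s_{j,t}$ yield $\bar s_j$. The terms $s_{j+1,t}$ yield $\bar s_{j+1}$ by definition.
- The task, $w$ and $v_{j,t}$ are determined by $\Pi$. By (3) and Jensen's inequality, $\mathrm{gap}_Q(v_{j,t})\le\mathbb E[\mathrm{gap}_{wP_{S_j}}(v_{j,t})\mid\Pi]$. The solver's noise is independent of the levels, so property (i) bounds this contribution by $\mu$.
- Given the levels, $\mathbb E\,P(\bar L-L)\le e^{-J}$.
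- The potential telescopes and is non-negative. By (5), it contributes at most $8\kappa/\eta$.

We obtain
$$(1-3\eta)\bar s_j\le(1+3\eta)\bar s_{j+1}+\mu+4e^{-J}+\eta\beta+8\kappa/\eta .$$
Since $\eta\le1/(12J)$, we have $\big(\frac{1+3\eta}{1-3\eta}\big)^J\le(1+8\eta)^J\le2$. Iterating from (4) proves the lemma. $\square$

### C.2 PROOF OF LEMMA 2

*Scalar tasks.* For $h:\mathcal Z\to[-1,1]$, take $\mathcal V=[-1,1]$, $c(v)=v^2/2$ and $\phi_v=-vh$. Then $\mathrm{gap}_P(v)=(v-Ph)^2/2$, and the task is $0$-regular. The solver returns
$$v=\mathrm{clip}_{[-1,1]}\big(\mathsf{Avg}(S,wh,\sigma)\big),\qquad\sigma^2=\frac1N+\frac{8mkd'}{N^2\kappa_*}.$$

Let $\xi$ be the noise and $v^*=\mathrm{clip}_{[-1,1]}(P_S[wh])$. The point $v$ minimizes the weighted empirical objective minus $\xi v$. Hence $\mathrm{gap}_{wP_S}(v)\le\xi(v-v^*)\le\xi^2$. On a fresh unweighted fold, $\mathbb E\,\mathrm{gap}_P(v)\le(\sigma^2+1/N)/2\le\sigma^2$.

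This is therefore a $(\sigma^2,\kappa)$-solver, with $\kappa\le8/N$ and $kd'\kappa\le\kappa_*/m$. Apply Lemma 1 to $kd'$ tasks with $\eta=1/(12J)$. Since $kd'2^{-J}\le1/N$, the average squared error is $O(J^2\sigma^2)$.

*Vector queries.* On receiving $g$, draw a uniformly random orthonormal basis $u_1,\dots,u_{d'}$, and let $\theta=\sqrt{2J/d'}$. Submit the scalar queries $h_i=\mathrm{clip}_{[-1,1]}(\langle u_i,g\rangle/\theta)$ in turn. From their answers $v_i$, form $\hat g=\theta\sum_iv_iu_i$. Then
$$\|\hat g-Pg\|^2\le2\theta^2\sum_i(v_i-Ph_i)^2+2\sum_iP\big[\,|\langle u_i,g\rangle|>\theta\,\big].$$
By Fact 4, the last term has expectation at most $4d'e^{-J}\le1/N$. The average squared error is thus $O(J^3\sigma^2)$, and (1) completes the proof. $\square$

### C.3 PROOF OF LEMMA 3

Let $\sigma^2=\gamma^2/(8Jd)$ and $q=\lceil J/\gamma\rceil$. Make $J$ independent runs, each starting from a uniformly random unit vector $u_0$. For $s=0,\dots,q-1$, use $\mathsf{Avg}$ to obtain $p_s=Hu_s+\xi_s$. Record $r_s=\langle u_s,p_s\rangle$, and set
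$$u_{s+1}=\frac{3u_s-p_s}{\|3u_s-p_s\|}.$$
Return the pair $(v,r)=(u_s,r_s)$ with the smallest $r_s$ over all runs. The cost is $8Jq/(N\sigma)^2\le128J^3d/(N^2\gamma^3)$.

Let $e_1$ be a unit eigenvector for $\lambda_{\min}(H)$, and extend it to an orthonormal basis. Consider the event that:

- every coordinate of every $\xi_s$ in this basis is at most $\gamma/(2\sqrt d)$ in absolute value, so that $\|\xi_s\|\le\gamma$;
- some run has $|\langle e_1,u_0\rangle|\ge1/(2\sqrt d)$.

This event fails with probability at most $2dJqe^{-J}+(13/16)^J\le e^{-J/10}$. Assume it holds, and consider such a run.

The matrix $A=3\mathbf I-H$ has spectrum in $[1,5]$, with top eigenvalue $a=3-\lambda_{\min}(H)$. Suppose that $u_s^\top Hu_s>\lambda_{\min}(H)+6\gamma$ for all $s<q$. Then
$$\|Au_s\|^2\le a\,u_s^\top Au_s\le a(a-6\gamma),$$
so $\|Au_s-\xi_s\|\le a-2\gamma$. By induction, $|\langle e_1,u_s\rangle|\ge1/(2\sqrt d)$ and
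$$|\langle e_1,u_{s+1}\rangle|\ge\frac{a-\gamma}{a-2\gamma}|\langle e_1,u_s\rangle|\ge\Big(1+\frac\gamma5\Big)|\langle e_1,u_s\rangle|.$$
This gives $|\langle e_1,u_q\rangle|\ge e^{J/6}/(2\sqrt d)>1$, a contradiction.

So some queried iterate has Rayleigh quotient at most $\lambda_{\min}(H)+6\gamma$. Both claims follow because $|r_s-u_s^\top Hu_s|\le\gamma$ for every iterate. $\square$

### C.4 PROOF OF LEMMA 4

At a point $y$, let $\mathcal V$ be the unit sphere, $c=0$ and $\phi_v=v^\top\nabla^2f(y;\cdot)v$. This task is $4$-regular.

The weighted empirical gap never exceeds $4$, so Lemma 3 gives property (i) with the bound $8\gamma+4e^{-J/10}$. On a fresh unweighted fold, the population gap exceeds the empirical gap by at most $2\|P_S\nabla^2f(y;\cdot)-\nabla^2F(y)\|$. By Fact 2, this has expectation $O(\sqrt{J/N})$.

We thus have a $(\mu,\kappa_\gamma)$-solver with $\mu=\tilde O(\gamma)$. Lemma 1 with $\eta=\gamma/(12J)$ bounds the average gap by $\tilde O(\gamma+\kappa_\gamma/\gamma)$, as claimed. $\square$

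### C.5 PROOF OF LEMMA 5

Queries to $\mathcal M_{\rm top}$ and $\mathcal M_{\rm curv}$ have norm at most $1$ by Assumption 1. Consider a query to $\mathcal M_i$ at time $t$. Between $x_{t-2^i}$ and $x_t$, the gradient steps have total length at most $2^i\alpha$.

If $2^i<1/\gamma$, the interval $(t-2^i,t]$ contains no multiple of $1/\gamma$. Otherwise it contains $2^i\gamma$ multiples, and the curvature steps have total length at most $2^i\gamma^2=2^i\alpha$. In both cases $\|x_t-x_{t-2^i}\|\le2^{i+1}\alpha$, so the query has norm at most $1$.

The oracle $\mathcal M_i$ receives $K/2^{i+1}$ queries, and its answers are multiplied by $2^{i+1}\alpha\le1$. By Lemma 2 and (2), the scaled answers have average squared error
$$\tilde O\Big(\frac1{mn}+(2^{i+1}\alpha)^2\frac K{2^{i+1}}\tau^2\Big)\le\tilde O\Big(\frac1{mn}+T\tau^2\Big)=\tilde O(\alpha^2).$$
The same bound holds for the $T$ answers of $\mathcal M_{\rm top}$.

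The error of $\hat g_t$ is the sum of the errors of the answers it uses. An answer of $\mathcal M_i$ is used at $2^i$ times, and an answer of $\mathcal M_{\rm top}$ at $1/\alpha$ times. By the triangle and Cauchy–Schwarz inequalities, each of the $O(J)$ oracles contributes $\tilde O(\alpha)$ to the average error. $\square$

### C.6 PROOF OF THEOREM 1

If $\alpha\ge1$, the claim follows from $\chi\le1$. Assume $\alpha<1$.

*Resources.* There are $\log_2(1/\alpha)+3\le J/2$ oracles, so at most $J^2$ folds are used. The numbers of queries and of operations per query are polynomial. The mean oracles are within budget by Lemma 2. The curvature oracle receives $k=K\gamma=T/\gamma$ queries. By (1) and (2),
$$\frac{mk\kappa_\gamma}{\kappa_*}\le128\cdot68\,J^{14}\,\frac{T\tau^2}{\alpha^2}\le1 .$$

*Gradient steps.* Let $e_t=\|\hat g_t-\nabla F(x_t)\|$. Smoothness gives
$$F(y_{t+1})-F(x_t)\le-\alpha\|\nabla F(x_t)\|+2\alpha e_t+\alpha^2/2. \tag{8}$$

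*Curvature steps.* Suppose $1/\gamma$ divides $t$. Put $\lambda_t=v_t^\top\nabla^2F(y_t)v_t$ and
$$e'_t=\lambda_t-\lambda_{\min}(\nabla^2F(y_t))+|\hat\lambda_t-\lambda_t|.$$
Checking the signs of $\lambda_t$ and $\hat\lambda_t$ shows that
$$\lambda_t\mathbf 1\{\hat\lambda_t<0\}\le\min\{\lambda_t,0\}+|\hat\lambda_t-\lambda_t|\le-\nu(y_t)+e'_t .$$
In the Taylor expansion at $y_t$, the linear term has mean zero over the random sign, and the remainder is at most $\gamma^3/6$. Hence
$$\mathbb E[F(x_t)-F(y_t)]\le\frac{\gamma^2}2\,\mathbb E[-\nu(y_t)+e'_t+\gamma]. \tag{9}$$

The average of $\mathbb Ee'_t$ over these $k$ times is $\tilde O(\gamma)$. For its first part, use Lemma 4 and $d/(mn)^2\le\alpha^{5/2}=\gamma^5$. For its second part, Lemma 2 gives average squared error $\tilde O(1/(mn)+T\tau^2/\gamma)=\tilde O(\gamma^2)$.

*Summation.* Add (8) and (9) over all steps, use $F(y_0)-F(y_K)\le\Delta$, and divide by $K\alpha=T$. With Lemma 5,
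$$\frac1K\sum_{t<K}\mathbb E\|\nabla F(x_t)\|+\frac\gamma2\cdot\frac1k\sum_{t<K,\ (1/\gamma)\mid t}\mathbb E\,\nu(y_t)\le\frac\Delta T+\tilde O(\alpha)=\tilde O(\alpha).$$

Each $x_t$ is within $2\gamma$ of $y_{t'}$, where $t'$ is the largest multiple of $1/\gamma$ not exceeding $t$. The function $\nu$ is $1$-Lipschitz. So the output $x$ satisfies $\mathbb E\|\nabla F(x)\|=\tilde O(\alpha)$ and $\mathbb E\nu(x)=\tilde O(\gamma)$. By Markov's inequality, with probability at least $1/2$ both quantities are at most four times their means. In that case $\chi(x)=\tilde O(\alpha)$. $\square$

### C.7 PROOF OF LEMMA 6

Let $\alpha_0=J^{10}((mn)^{-1/2}+\tau)$. If $\alpha_0\ge1$, any candidate will do. Otherwise, for each candidate $x$:

- on one fold, compute $\hat g=\mathsf{Avg}(S,\nabla f(x;\cdot),\sigma)$ with $\sigma^2=8m/(N^2\kappa_*)$;
- on another, run Lemma 3 with $w\equiv1$ and $\gamma_0=\sqrt{\alpha_0}$ to get $r$.

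The first fold has cost exactly $\kappa_*/m$. For the second, (1) gives $m\kappa_{\gamma_0}/\kappa_*\le128\cdot68J^{14}\tau^2/\alpha_0^2\le1$.

By Fact 2, Gaussian tails and Lemma 3, with probability at least $1-4e^{-J/10}$,
$$\|\hat g-\nabla F(x)\|=\tilde O(\alpha_0),\qquad|r-\lambda_{\min}(\nabla^2F(x))|=\tilde O(\sqrt{\alpha_0}).$$
On this event, the score $\max\{\|\hat g\|^{1/2},-r\}$ is within $\tilde O(\sqrt{\alpha_0})$ of $\sqrt{\chi(x)}$.

Select the candidate with the least score. Since $4J^2e^{-J/10}\le\omega/2$, a union bound gives $\sqrt{\chi(\hat x)}\le\min_x\sqrt{\chi(x)}+\tilde O(\sqrt{\alpha_0})$ with the required probability. Squaring proves the claim. $\square$

## D PROOFS FOR SECTION 5

### D.1 PROOF OF LEMMA 7

Let $\mathcal X$ be a $1/n$-net of the ball of radius $r$, with $\ln|\mathcal X|\le d\ln(3rn)\le dJ$. Apply Fact 3 to the score $u(x)=P_S[f(x;\cdot)-f(0;\cdot)]$. Its summands lie in $[-r,r]$, so its sensitivity is $2r/N$.

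By Hoeffding's inequality and a union bound, with probability at least $1-e^{-J}$,
$$|u(x)-(F(x)-F(0))|=O\big(r\sqrt{dJ/N}\big)\quad\text{for all }x\in\mathcal X .$$
If $r\ge R$, some net point has risk at most $F^*+1/n$. Hence, with probability at least $1-2e^{-J}$,
$$F(y^{(r)})-F^*\le\frac1n+O\Big(r\sqrt{\frac{dJ}N}+\frac{rdJ}{N\epsilon}\Big)\le J^7r\zeta .\qquad\square$$

### D.2 PROOF OF THEOREM 2

If $n<J^5$, return the origin, for which $\chi\le1=\tilde O(n^{-1/2})$. Otherwise run Algorithm 3.

*Privacy.* There are at most $J$ starting pairs, so at most $J+J^4+2J^2\le J^5$ folds are used. Each fold either serves one $\epsilon$-DP warm start or is accessed through $\mathsf{Avg}$ within budget. Neither property depends on the warm starts being accurate. Each record lies in at most one fold, so the algorithm is $(\epsilon,\delta)$-DP.

*Accuracy.* Let $\Delta_*=\min\{1,R\zeta\}$. If $R>\sqrt n$, then $\Delta_*=1$, and we use the pair $(0,1)$. Otherwise, some radius in step 1 lies in $[R,2R]$, and we use Lemma 7 and $\sup F-F^*\le1$. In either case, with probability at least $1-2e^{-J}$, one pair satisfies
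$$F(y_0)-F^*\le\Delta\le2J^7\Delta_* .$$

Condition on the starting points. The $J$ runs from this pair are independent. By Theorem 1, with probability at least $1-2^{-J}$, one of them has $\chi=\tilde O(\bar\alpha(\Delta_*))$. By Lemma 6, so does the selected point. The total failure probability is at most $\omega$.

It remains to absorb the term $(\sqrt d/n)^{4/5}$ in $\bar\alpha$. If $d>n$, then $\Delta_*=1$, and this term is at most $\tau^{4/5}\le\tau+\tau^{2/3}$. If $d\le n$, then $\Delta_*^{1/3}\tau^{2/3}\ge\sqrt d\,n^{-5/6}$, and
$$\Big(\frac{\sqrt d}n\Big)^{4/5}\le d^{2/5}n^{-23/30}=\big(n^{-1/2}\big)^{1/5}\big(\sqrt d\,n^{-5/6}\big)^{4/5}\le n^{-1/2}+\Delta_*^{1/3}\tau^{2/3}.\qquad\square$$

### D.3 PROOF OF COROLLARY 1

We use the standard device of mixing with a uniform distribution. We may assume $d\le n\epsilon$, since otherwise the bound is trivial.

Algorithm 2 travels a distance at most $2T\le4\sqrt n$. Every output in Theorem 2 therefore has norm at most $6\sqrt n$. Let $\mathcal X$ be a $1/n$-net of that ball with $\ln|\mathcal X|\le dJ$. Run Theorem 2 with parameters $(\epsilon/2,\delta)$, where $\delta=\omega\epsilon/(2|\mathcal X|)$. Round the output to $\mathcal X$, and with probability $\omega$ replace it by a uniform element of $\mathcal X$.

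Let $p,p'$ be the resulting laws on adjacent datasets. Since $p'(x)\ge\omega/|\mathcal X|$,
$$p(x)\le e^{\epsilon/2}p'(x)+\delta\le(e^{\epsilon/2}+\epsilon/2)\,p'(x)\le e^\epsilon p'(x).$$
Rounding changes $\|\nabla F\|$ and $\nu$ by at most $1/n$. Finally, $\tau=\tilde O(d/(n\epsilon))$ for this $\delta$, and $d/(n\epsilon)\le\min\{1,R\zeta\}$. Substituting into Theorem 2 gives the stated rate. $\square$

## E PROOFS FOR SECTION 6

### E.1 PROOF OF THEOREM 3

Run Algorithm 2 from the pair $(0,1)$, independently $J$ times on disjoint folds, and select by Lemma 6. This takes polynomial time and uses at most $J^3+2J$ folds. All of them are within budget, so the protocol is $(\epsilon,\delta)$-ICRL-DP.

By Theorem 1 and Lemma 6, the output has $\chi=\tilde O(\bar\alpha(1))$ with probability at least $1-2^{-J}-\omega/2\ge1-\omega$. If $\tau\ge1$, the claimed bound is trivial. Otherwise $\sqrt d/(mn)\le\tau<1$, so $\bar\alpha(1)\le(mn)^{-1/2}+3\tau^{2/3}$. $\square$
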